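\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathscr U}
\newcommand{\E}{\mathscr E}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Controlled Sweeping Processes with Nonsmooth Moving Sets:\\ The Randomized Sampling Exponent Is $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a controlled sweeping process in $\R^n$, $n\ge2$, can be approximated from finitely many observations of its moving set. The set is assumed bounded, uniformly prox-regular and Lipschitz in time, and the perturbation and the cost are Lipschitz. With $Q$ observations, the best deterministic error has order $Q^{-1/2}$. We prove that, for every $\delta>0$, $NQ$ observations at random times determine, with high probability and with error $O(Q^{-3/4+\delta})$, the trajectories of all controls that are constant on $N$ equal subintervals. They therefore solve the Mayer problem over these controls to the same accuracy. For fixed $N$ the exponent $3/4$ is optimal, even for convex sets in the plane. For finding a nearly optimal measurable control, the optimal exponent remains $1/2$. The main tool is an extension of Bakhvalov's randomized quadrature exponent $3/2$ from integrals to optimal values of convex dynamic programs in fixed dimension. Only observations are counted; we do not bound the arithmetic work.
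\end{abstract}

\section{Introduction}

We consider the Mayer problem
$$
\begin{array}{l}
(P)\colon\ \text{Minimize } g(x(T))\ \text{ over } u\in\U \text{ and } x\in AC([0,T];\R^n)\text{ satisfying}\\[3pt]
\qquad (D)\ \begin{cases}\dot x(t)\in f(x(t),u(t))-N_{C(t)}(x(t))\quad\text{a.e. }t\in[0,T],\\ x(0)=x_0.\end{cases}
\end{array}
$$
Here $C(t)$ is a closed moving set, $N_{C(t)}$ is its Clarke normal cone, and $\U$ is the set of measurable functions from $[0,T]$ to a compact set $U\subset\R^m$. The solution of $(D)$ is denoted by $x_u$. Let $\U^N\subset\U$ consist of the controls that are constant on each of $N$ equal subintervals, and let $(P^N)$ be the problem $(P)$ restricted to $\U^N$.

The dynamics $(D)$ goes back to Moreau \cite{Moreau}, whose catching-up scheme converges with order $1/2$ when the set is convex and Lipschitz in time. The same order holds for a scheme for sets given by inequalities \cite{BV}. For control problems, de Pinho, Ferreira and Smirnov \cite{dPFS} combined exponential penalization with piecewise constant controls. Nour and Zeidan \cite{NZ1,NZ2} treated nonconvex and nonsmooth fixed sets, and Nour \cite{Nour} treated nonsmooth sets that are merely Lipschitz in time. The trajectory estimate in \cite{Nour} is again a square root, up to a logarithm, now in the penalty parameter. This raises the question whether the square root comes from the methods or from the problem.

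We answer it by counting the times at which a method observes $C(t)$. The \emph{exponent} of a task is the supremum of those $a$ for which $Q$ observations achieve a worst-case error $O(Q^{-a})$. For $n\ge2$ and the class of Section~\ref{sec:hyp}, the exponents are as follows.
\begin{center}
\begin{tabular}{l|cc}
Task & Deterministic & Randomized\\ \hline
One trajectory, or the value of $(P^N)$ for fixed $N$ & $1/2$ & $3/4$\\
A nearly optimal control for $(P)$ & $1/2$ & $1/2$
\end{tabular}
\end{center}
The main result is the upper bound behind the entry $3/4$. To our knowledge, no order above $1/2$ was known in this generality.

The closest earlier results concern smooth problems. Bakhvalov \cite{Bakh} showed that random sampling improves the quadrature exponent for Lipschitz functions from $1$ to $3/2$, and the same gain of $1/2$ holds for ordinary differential equations \cite{Kac,HM}. Those methods estimate a residual at random points of an approximate solution. This does not carry over directly to $(D)$. The reaction is discontinuous in the state, and it depends on features of the set that are much smaller than the error in the state.

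We instead express $x_u(t)$ through the values of convex variational problems, and we prove that such values can be estimated with Bakhvalov's exponent. The proof rests on a dichotomy. At a given time, the primal and dual solutions may be determined well enough to cut the problem, and the resulting blocks can then be sampled independently. Otherwise, they are uncertain in a pair of directions that persists in time. That pair can be frozen at a second-order cost, which lowers the dimension.

Several tools are borrowed. The variational formulation uses the ideas of Brezis--Ekeland \cite{BE}, Nayroles \cite{Nay} and Fitzpatrick \cite{Fitz}; a principle of this type for prox-regular sweeping processes is given in \cite{GV}. We also use randomized multilevel estimators \cite{Giles,RG} and Young's inequality \cite{Young}. The lower bounds apply the standard hidden-sign argument \cite{TWW} to a sliding motion.

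Section~\ref{sec:hyp} fixes the setting and Section~\ref{sec:main} states the results. The lower bounds come from the example in Section~\ref{sec:ex}. Section~\ref{sec:proof} proves the upper bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Basic Notations and Definitions--Hypotheses}\label{sec:hyp}

\subsection{Basic Notations and Definitions}

We write $\bar B_R$ for the closed ball of radius $R$ about the origin, $d(\cdot,Y)$ for the distance to $Y$, and $d_{\mathrm H}$ for the Hausdorff distance. A closed set $Y$ is \emph{$\rho$-prox-regular} if $\ip{\xi}{y-x}\le\|\xi\|\,\|y-x\|^2/(2\rho)$ for all $x,y\in Y$ and $\xi\in N_Y(x)$.

An \emph{observation} at time $t$ reveals the whole set $C(t)$. A \emph{method} knows all the data except $C(\cdot)$. It chooses observation times, possibly adaptively, and returns a function of what it has seen. A \emph{randomized} method also uses a random seed.

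The letter $c$ denotes a positive constant that may change between occurrences, and $a\lesssim b$ means $a\le cb$. In statements about $(D)$, constants depend only on the dimensions, $T$, the constants in the hypotheses, and $\delta$. In statements about the chains defined below, they depend only on $d$ and $\beta$.

\subsection{Hypotheses}

\begin{description}
\item[H1:] $U\subset\R^m$ is nonempty, compact and contained in $\bar B_R$. The map $f\colon\R^n\times U\to\R^n$ is $M$-Lipschitz and $\|f\|\le M$.
\item[H2:] Each $C(t)\subset\bar B_R$ is nonempty, closed and $\rho$-prox-regular, $x_0\in C(0)$, and $d_{\mathrm H}(C(t),C(t'))\le M_C|t-t'|$.
\item[H3:] $g\colon\R^n\to\R$ is $L_g$-Lipschitz.
\end{description}

By \cite{ET}, these hypotheses give a unique solution $x_u$ of $(D)$, and
\begin{equation}\label{eq:react}
\|f(x_u,u)-\dot x_u\|\le M_0:=M+M_C\quad\text{a.e.}
\end{equation}

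\begin{remark}
The intersections of sublevel sets studied in \cite{Nour} satisfy (H2). Their uniform prox-regularity is shown there, and Lipschitz dependence on time follows from the usual error bound under the uniform constraint qualification. Unlike \cite{Nour}, we require $f$ to be Lipschitz in $u$, and we do not require $f(x,U)$ to be convex.
\end{remark}

\section{Main Result--Numerical Algorithm}\label{sec:main}

\begin{theorem}\label{th:main}
Assume {\rm(H1)--(H3)} and let $\delta>0$. For all integers $N,Q\ge1$ there is a random set of at most $NQ$ times, whose law does not depend on $C(\cdot)$, with the following property. The observations at these times determine functions $\hat x_u$, $u\in\U^N$, such that, with probability at least $1-1/Q$,
$$
\sup_{u\in\U^N}\ \sup_{t\in[0,T]}\|\hat x_u(t)-x_u(t)\|\le c\,Q^{-3/4+\delta}.
$$
On the same event, they determine $\min(P^N)$ within $cQ^{-3/4+\delta}$, and a control in $\U^N$ whose cost is within $cQ^{-3/4+\delta}$ of $\min(P^N)$. The constant $c$ is independent of $N$ and $Q$.
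\end{theorem}

\begin{theorem}\label{th:low}
Let $n=2$, $T=1$, $x_0=0$, $f(x,u)=(0,u)$ and $g(x)=-x_1$. Consider convex moving sets satisfying {\rm(H2)} with $R=4$ and $M_C=3$. There is an absolute constant $c>0$ such that the following hold for methods using at most $Q$ observations.
\begin{enumerate}
\item[(i)] If $U=\{1\}$, every randomized method has, for some such set, an error of at least $cQ^{-3/4}$ in $\min(P)$ with probability at least $1/16$.
\item[(ii)] If $U=\{1\}$, every deterministic method has, for some such set, an error of at least $cQ^{-1/2}$ in $\min(P)$.
\item[(iii)] If $U=[1,2]$, every randomized method that returns a control $\hat u\in\U$ satisfies, for some such set, $\mathbb E\,g(x_{\hat u}(T))-\min(P)\ge cQ^{-1/2}$.
\end{enumerate}
\end{theorem}

Taking products with a fixed convex set extends these lower bounds to $n>2$. The rate $Q^{-1/2}$ is attained for all the tasks by equally spaced observations; see Lemma~\ref{lem:stab}.

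Theorem~\ref{th:main} will follow from a result on convex dynamic programs.

\begin{definition}
Let $d\ge0$ and $H\ge1$ be integers, and let $\Lambda\ge\max\{H,3\}$. A \emph{chain of size $(d,H,\Lambda)$} consists of Euclidean spaces $E_0,\dots,E_H$ of dimension at most $d$, with $E_0=E_H=\{0\}$, a metric space $(X,\varrho)$, and convex functions $L_j(\cdot\,;\xi)\colon E_{j-1}\times E_j\to\R$, for $1\le j\le H$ and $\xi\in X$, such that for all $y\in E_{j-1}\times E_j$
\begin{equation}\label{eq:chain}
\Lambda^{-1}\|y\|^2-\Lambda\le L_j(y;\xi)\le\Lambda(1+\|y\|^2),\qquad |L_j(y;\xi)-L_j(y;\xi')|\le\varrho(\xi,\xi').
\end{equation}
An \emph{input} is a sequence $\omega\in X^H$ with $\varrho(\omega_j,\omega_{j+1})\le1$ for all $j$. Its \emph{value} is
$$V(\omega):=\min_{z_j\in E_j}\ \sum_{j=1}^HL_j(z_{j-1},z_j;\omega_j).$$
\end{definition}

We say that $\E(d,\beta)$ holds if the following is true for all $H,\Lambda$ and all real $Q\ge1$. There is a random set $\mathcal S\subset\{1,\dots,H\}$, generated by a finite-valued seed and independent of the chain and the input, with $\mathbb E|\mathcal S|\le cQ\log^c\Lambda$. For every chain of size $(d,H,\Lambda)$ there is a function $\hat V$ of the seed and of $\omega|_{\mathcal S}$ such that, for every input,
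$$\mathbb P\big(|\hat V-V(\omega)|\le H^2Q^{-\beta}\big)\ge2/3.$$

\begin{theorem}\label{th:chain}
$\E(d,\beta)$ holds for every $d\ge0$ and every $\beta<3/2$.
\end{theorem}

For $d=0$ this is randomized quadrature of a Lipschitz sequence, for which $3/2$ is Bakhvalov's optimal exponent.

The algorithm is recursive. A method of exponent $\beta$ in dimension $d$ is improved as follows; the terms are defined in Section~\ref{sec:key}.
\begin{enumerate}
\item Estimate the primal and dual costs of all time intervals with exponent $\beta$, and retain the inputs compatible with these estimates.
\item From the retained inputs, determine the blocks between cut nodes and the selected frames.
\item Estimate the sum of the block values by multilevel sampling. Estimate the frozen value of each selected frame by the method for dimension $d-1$.
\item Return the value of any retained input that is compatible with Step 3.
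\end{enumerate}
The observation times can all be drawn in advance. The other operations search over the compatible inputs, and we make no claim about their arithmetic cost.

\section{Examples}\label{sec:ex}

\begin{example}[A rocking facet]\label{ex}
Take the data of Theorem~\ref{th:low}. Let $h=1/(2Q)$, let $0<\theta\le1/2$, and suppose that $b:=h/(2\theta)\le1$. Choose signs $\epsilon_1,\dots,\epsilon_{2Q}$. On the $j$th cell $[(j-1)h,jh]$, put
$$\vartheta(t):=\epsilon_j\frac\theta h\min\{t-(j-1)h,\ jh-t\}.$$
With $e=(\cos\vartheta,\sin\vartheta)$ and $\nu=(-\sin\vartheta,\cos\vartheta)$, define
$$C(t):=\{x\in\R^2:\ x_2\ge-1,\ \ |x_1|+x_2\le2b,\ \ \ip{\nu(t)}x\le0\}.$$
Since $|\vartheta|\le1/4$, a point of $C(t)\setminus C(t')$ has norm at most $4b$. Moving it downward by at most $5b|\vartheta(t)-\vartheta(t')|$ puts it in $C(t')$. As $b|\dot\vartheta|\le1/2$, (H2) holds with $R=4$ and $M_C=3$.

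For a control with values in $[1,2]$, set $s(t)=\int_0^tu\sin\vartheta$. The curve $x=se$ satisfies
$$\dot x=(0,u)-(u\cos\vartheta-s\dot\vartheta)\nu .$$
As long as $|s|\le b$, it lies on the moving facet and the coefficient in parentheses is nonnegative. Thus it solves $(D)$, and
\begin{equation}\label{eq:ex}
g(x_u(1))=-\int_0^1u\sin\vartheta\,dt\qquad\text{if }\ \max|s|\le b .
\end{equation}
The integral $\Delta$ of $|\sin\vartheta|$ over one cell lies in $[\theta h/5,\theta h/4]$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:low}]
An observation reveals at most one sign, so at least $Q$ signs remain unseen. If the signs are independent and uniform, the unseen ones remain so conditionally on the seed and the observations.

(i) Take random signs and $\theta=h^{1/4}/2$, so that $b=h^{3/4}$. Kolmogorov's inequality gives $\mathbb P(\max|s|>b)\le\Delta^2/(hb^2)\le1/64$. By the Paley--Zygmund inequality and symmetry, the sum of the unseen signs differs from any prescribed number by at least $\sqrt Q/2$ with probability at least $3/32$. By \eqref{eq:ex}, the error is at least $\Delta\sqrt Q/2\ge cQ^{-3/4}$ with probability at least $5/64$. Averaging gives one sign sequence with this property.

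(ii) Take $\theta=\sqrt h/2$. Then $b=\sqrt h$, and \eqref{eq:ex} holds for all signs and all controls. Answer every observation using the sign $+1$. Setting all unseen signs to $+1$, or all to $-1$, gives two values that differ by at least $2Q\Delta\ge cQ^{-1/2}$.

(iii) Use the same $\theta$ and random signs. The optimal control is $2$ on positive cells and $1$ on negative cells. On a given cell, the excess cost of $\hat u$ is $\int(2-\hat u)|\sin\vartheta|$ or $\int(\hat u-1)|\sin\vartheta|$, according to the sign. These two numbers add up to $\Delta$. The expected total excess is therefore at least $Q\Delta/2$.
\end{proof}

\begin{remark}\label{rem:r}
The lower bounds persist for the sets of \cite{Nour} if the number $r$ of constraints may grow while the other constants stay fixed. Choose $r$ equally spaced unit vectors $e_i$ and put
$$\psi_i(t,x)=\ip{e_i}x-\max_{y\in C(t)}\ip{e_i}y+(\|x\|-5)_+^2 .$$
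These functions are convex and $C^{1,1}$ in $x$, are Lipschitz in $t$, and have bounded sublevel sets. They satisfy $\psi_i(t,(0,-1/2))\le-1/4$, which gives a uniform constraint qualification. They reveal no more than $C(t)$ does. As $r\to\infty$, the sets $\bigcap_i\{\psi_i(t,\cdot)\le0\}$ converge to $C(t)$ uniformly in $t$, so Lemma~\ref{lem:stab} applies.
\end{remark}

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Preparatory Results}

Put $\kappa:=\max\{M,4M_0/\rho\}$.

\begin{lemma}\label{lem:stab}
If $x\in C(t)$, $\xi\in N_{C(t)}(x)$ and $\|\xi\|\le M_0$, then
\begin{equation}\label{eq:prox}
\ip\xi{z-x}\le M_0\,d(z,C(t))+\tfrac\kappa2\|z-x\|^2\qquad\text{for all }z\in\R^n.
\end{equation}
If $x,x'$ solve $(D)$ for controls $u,u'$ and sets $C,C'$ satisfying {\rm(H2)}, then
$$\|x-x'\|_\infty^2\lesssim\sup_td_{\mathrm H}(C(t),C'(t))+\|u-u'\|_\infty^2 .$$
\end{lemma}

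\begin{proof}
Apply prox-regularity at a point $y\in C(t)$ nearest to $z$, and use $\|y-x\|\le2\|z-x\|$. This gives \eqref{eq:prox}. For the second assertion, differentiate $\|x-x'\|^2$, apply \eqref{eq:react} and \eqref{eq:prox} to both reactions, and use Gronwall's lemma.
\end{proof}

In particular, two moving sets that agree at $Q$ equally spaced times have trajectories within $cQ^{-1/2}$ of each other, for every control.

\paragraph{Duality for chains.}
Fix a chain. The integers $0,\dots,H$ are \emph{nodes}. An \emph{interval} is $I=[a,b]$ with nodes $a<b$. It has length $|I|=b-a$, and it is a \emph{step} if $|I|=1$. A \emph{path} is a sequence with $j$th entry in $E_j$. Define
$$L_j^*(p,p';\xi):=\sup_{x,y}\{\ip{p'}y-\ip px-L_j(x,y;\xi)\}.$$
For an input $\omega$, let $\LL^\omega(z)$ and $\LL^{*\omega}(p)$ be the sums of the $L_j$ and of the $L_j^*$ along the paths $z$ and $p$.

Let $L_I^\omega(z)$ be the minimum of $\sum_{j=a+1}^bL_j$ over paths with the same values as $z$ at $a$ and $b$. A minimizing path is an \emph{$\omega$-interpolant} of $z$ on $I$. Define $L_I^{*\omega}(p)$ and dual interpolants in the same way. By Fenchel duality, $L_I^{*\omega}$ is the conjugate of $L_I^\omega$ in the above sense. Hence $\min\LL^{*\omega}=-V(\omega)$, and the \emph{gap}
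$$\Gamma_I^\omega(z,p):=L_I^\omega(z)+L_I^{*\omega}(p)-[p,z]_I,\qquad [p,z]_I:=\ip{p_b}{z_b}-\ip{p_a}{z_a},$$
is nonnegative and convex in each argument. It vanishes on all intervals when $z$ and $p$ are optimal for $\omega$. We shall often use the identity
\begin{equation}\label{eq:pair}
[p-p',z-z']_I=\Gamma^\omega_I(z,p')+\Gamma^\omega_I(z',p)-\Gamma^\omega_I(z,p)-\Gamma^\omega_I(z',p').
\end{equation}

Call a vector \emph{bounded} if its norm is at most $\Lambda^4$, and a path bounded if all its entries are. The following facts are direct consequences of \eqref{eq:chain}.
\begin{enumerate}
\item[(a)] The functions $L_j^*$ satisfy \eqref{eq:chain} with $4\Lambda$ in place of $\Lambda$.
\item[(b)] A primal or dual path whose cost exceeds the minimum by at most $2\Lambda^3$ is bounded.
\item[(c)] $L_I^\omega$ and $L_I^{*\omega}$ are $\Lambda^c$-Lipschitz on bounded end values, since they are convex and of size at most $\Lambda^c$ on a ball twice as large.
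\item[(d)] For bounded end values, $L_I^\omega(z)$ and $L_I^{*\omega}(p)$ are values of chains with parameter $\Lambda^c$, on any range of nodes containing $I$. One fixes the end values and uses zero spaces and zero costs outside $I$. The same holds after adding linear terms with bounded coefficients and minimizing over end values in compact convex sets of bounded vectors.
\end{enumerate}

\paragraph{Variation norms.}
For a real function $\mathsf a$ on intervals and $q\ge1$, put
$$\|\mathsf a\|_{q,W}:=\max_\Pi\Big(\sum_{I\in\Pi}|\mathsf a_I|^q\Big)^{1/q},$$
where $\Pi$ ranges over the partitions of $W$ into intervals. The function $W\mapsto\|\mathsf a\|_{q,W}^q$ is superadditive. The \emph{$q$-variation} of a sequence is this norm of its increments.

\begin{lemma}\label{lem:var}
{\rm(i)} Let $0<\alpha\le1$ and $q>1/\alpha$. If $\sum_{I\in\Pi}|\mathsf a_I|\le B|\Pi|^{1-\alpha}$ for all partitions $\Pi$ of $W$, then $\|\mathsf a\|_{q,W}\le c(\alpha,q)B$.

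{\rm(ii)} If $\mathsf w\ge0$ is superadditive, there is a partition of $[0,H]$ into at most $2\mathsf w([0,H])+2$ intervals, each of which is a step or satisfies $\mathsf w(I)\le1$.

{\rm(iii) (Young \cite{Young})} Let $1<q<2$ and $I=[a,b]$. For real sequences $\tau$ and $\phi$, the quantity $\big|\sum_{j=a+1}^b\tau_j(\phi_j-\phi_a)\big|$ is at most $c(q)$ times the product of the $q$-variations on $I$ of $\phi$ and of the partial sums of $\tau$.
\end{lemma}

\begin{proof}
(i) Any $k$ intervals of a partition extend to a partition with at most $2k+1$ intervals. The $k$th largest term is therefore at most $3Bk^{-\alpha}$.

(ii) Proceed from the left, each time taking the longest permitted interval. The union of two consecutive intervals then has $\mathsf w>1$.
\end{proof}

\begin{lemma}\label{lem:amp}
Assume $\E(d,\beta)$. Given $k$ chains of size $(d,H,\Lambda)$ with a common input, and $0<\varepsilon<1/2$, all their values can be estimated within $H^2Q^{-\beta}$, with probability at least $1-\varepsilon$, from at most $cQ\log^c\Lambda\,\log(k/\varepsilon)$ observations. The law of the observed set depends on the chains only through their size and their number.
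\end{lemma}

\begin{proof}
Make $c\log(k/\varepsilon)$ independent runs, each shared by all the chains. Abandon a run whose set exceeds $100$ times its expected size. Each run succeeds for a given chain with probability above $0.65$. Take medians, and use Hoeffding's inequality and a union bound.
\end{proof}

Finally, $\E(d,1)$ holds. Indeed, $cQ$ indices can be chosen so that every index is within $H/(2Q)$ of one of them. Two inputs that agree there satisfy
\begin{equation}\label{eq:grid}
\varrho(\omega_j,\omega_j')\le H/Q\quad\text{for all }j,
\end{equation}
so their values differ by at most $H^2/Q$.

\subsection{Key Results}\label{sec:key}

This subsection proves the following induction step.

\begin{proposition}\label{prop:step}
Let $1\le\beta<3/2$ and $\beta_1=(\beta+3/2)/2$. Assume $\E(d,\beta)$, and also $\E(d-1,\beta_1)$ if $d\ge1$. Then $\E(d,\beta+\iota(\beta))$ holds, where $\iota$ is a positive continuous function on $[1,3/2)$.
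\end{proposition}

We may assume that $Q\le H$, since otherwise we observe everything. We may also assume that $Q$ exceeds a large constant, by $\E(d,1)$. Set
$$\alpha=2-\beta,\qquad q=1+\frac1{2\alpha},\qquad S=H^2Q^{-\beta},\qquad s(I)=S\Big(\frac{|I|}H\Big)^{\alpha}.$$
Then $1/2<\alpha\le1$ and $1/\alpha<q<2$. The other parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
K=Q^{(3/2-\beta)(2-q)/100},\qquad A=K^{1/4},\qquad \sigma=SK^{-\alpha},\qquad\lambda=SK^{-14},\\
\gamma=SK^{-19/(2-q)},\qquad \eta=H^2Q^{-\beta_1}=SK^{-50/(2-q)}.
\end{gathered}
\end{equation}
They satisfy
\begin{equation}\label{eq:order}
1\le\eta\le\gamma^2/\lambda\le\lambda,\qquad \gamma/\lambda\le K^{-5},\qquad s(I)\le\eta\ \text{ for every step }I.
\end{equation}
The $s(I)$ over a partition into $k$ intervals add up to at most $Sk^{1-\alpha}$.

\begin{lemma}[First sample]\label{lem:first}
From at most $cQ\log^c\Lambda$ observations, whose law is independent of the chain and the input, one obtains a set $\C$ of inputs with two properties. It contains the true input with probability at least $0.9$. For all $\mu,\nu\in\C$, all $I$ and all bounded paths $z,p$,
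\begin{equation}\label{eq:close}
|L_I^\mu(z)-L_I^\nu(z)|\le s(I),\qquad|L_I^{*\mu}(p)-L_I^{*\nu}(p)|\le s(I).
\end{equation}
\end{lemma}

\begin{proof}
Observe the grid used in \eqref{eq:grid}, and retain only the inputs that agree there. If $|I|\le H/Q$, this gives \eqref{eq:close}, because $|I|H/Q\le s(I)$.

Let $l$ be a power of two with $H/Q<l\le2H$. Every interval with $l/2<|I|\le l$ lies in one of the ranges $[il,(i+2)l]\cap[0,H]$. On each range, apply Lemma~\ref{lem:amp} and (d) with budget $cQl/H$ and failure probability $\Lambda^{-c}$. For a large constant in the budget, this estimates $L_I$ and $L_I^*$ within $s(I)/4$, for all these $I$ and all end values in a $\Lambda^{-c}$-net of the bounded ones. There are at most $\Lambda^c$ such quantities.

Retain the inputs compatible with all the estimates. Since $s(I)\ge1$, (c) extends the comparison from the net to all bounded end values. Each of the $O(\log\Lambda)$ scales uses at most $cQ\log^c\Lambda$ observations.
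\end{proof}

Fix the outcome $\C$, assumed nonempty. For each $\mu\in\C$, choose optimal primal and dual paths $z^\mu,p^\mu$. Put $\bar\Gamma_I=\sup_{\mu\in\C}\Gamma_I^\mu$.

Suppose that $z$ is within $S$ of optimality for some $\mu\in\C$, and that $p$ is within $S$ of dual optimality for some $\nu\in\C$. For a partition $\Pi$ of $[0,H]$, \eqref{eq:close} gives
$$\sum_{I\in\Pi}\bar\Gamma_I(z,p)\le\LL^\mu(z)+\LL^{*\nu}(p)+2\sum_{I\in\Pi}s(I)\le5S|\Pi|^{1-\alpha}.$$
By Lemma~\ref{lem:var}(i),
\begin{equation}\label{eq:qvar}
\|\bar\Gamma(z,p)\|_{q,[0,H]}\lesssim S.
\end{equation}

For a quadruple $\boldsymbol\mu\in\C^4$, define
$$\chi_j(\boldsymbol\mu):=\ip{p_j^{\mu_3}-p_j^{\mu_4}}{z_j^{\mu_1}-z_j^{\mu_2}}.$$
Call $j$ a \emph{cut node} if $|\chi_j(\boldsymbol\mu)|\le21\sigma$ for every quadruple. The next lemma shows that a few inputs witness the uncertainty at all the other nodes.

\begin{lemma}[Persistence]\label{lem:cover}
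There is a nonempty $\F\subset\C$ with $|\F|\lesssim K$ such that, at every node $j$ that is not a cut node, $\chi_j(\boldsymbol\mu)\ge\sigma$ for some $\boldsymbol\mu\in\F^4$.
\end{lemma}

\begin{proof}
Put $\Sigma_j^{\mu\nu}=\ip{p^\mu_j-p_j^\nu}{z_j^\mu-z_j^\nu}$. For $I=[a,b]$, identity \eqref{eq:pair} gives
$$\Sigma_b^{\mu\nu}-\Sigma_a^{\mu\nu}=\Gamma_I^\mu(z^\mu,p^\nu)+\Gamma^\mu_I(z^\nu,p^\mu)-\Gamma_I^\mu(z^\nu,p^\nu).$$
The last gap is at most $2s(I)$ by \eqref{eq:close}. Thus
\begin{equation}\label{eq:mono}
\Sigma_b^{\mu\nu}-\Sigma_a^{\mu\nu}\ge-2s(I),\qquad \bar\Gamma_I(z^\mu,p^\nu)\le\Sigma_b^{\mu\nu}-\Sigma_a^{\mu\nu}+4s(I).
\end{equation}

Split the nodes into at most $2K$ consecutive groups of diameter at most $H/K$. Within a group, $s(I)\le\sigma$. Consider the last node of the group at which some $\Sigma^{\mu\nu}\le-3\sigma$, if there is one. By \eqref{eq:mono}, this pair has $\Sigma^{\mu\nu}\le-\sigma$ at that node and all earlier nodes of the group. Similarly, one pair has $\Sigma^{\mu\nu}\ge\sigma$ from the first node at which some $\Sigma\ge3\sigma$ to the end of the group.

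The remaining nodes of the group are consecutive, and all $|\Sigma^{\mu\nu}|$ are below $3\sigma$ there. By \eqref{eq:mono}, all $\bar\Gamma_I(z^\mu,p^\nu)$ between these nodes are at most $10\sigma$. By \eqref{eq:pair}, each $\chi(\boldsymbol\mu)$ oscillates by at most $20\sigma$ on them. So either they are all cut nodes, or a single quadruple has $|\chi|\ge\sigma$ on all of them.

Three quadruples per group therefore suffice. Interchanging $\mu_1$ and $\mu_2$ corrects the sign.
\end{proof}

\paragraph{Blocks.}
Split the nodes, independently of the data, into at most $2A$ consecutive \emph{cells} of diameter at most $H/A$. If the $i$th cell contains cut nodes, let $a_i$ and $b_i$ be the first and the last of them. If $a_i<b_i$, call $I_i=[a_i,b_i]$ a \emph{block}. Let $Z_j$ be the closed convex hull of $\{z_j^\mu:\mu\in\C\}$, and let $p^\circ$ be one fixed path among the $p^\mu$. Define
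$$\Theta_i(\omega):=\min\{L_{I_i}^\omega(y)-[p^\circ,y]_{I_i}:\ y_{a_i}\in Z_{a_i},\ y_{b_i}\in Z_{b_i}\}.$$
For a cell without a block, put $\Theta_i=0$. By (d), $\Theta_i$ is the value of a chain on the $i$th cell.

\paragraph{Frames.}
A \emph{frame} on an interval $W=[a,b]$ is a quadruple of paths $(z,v,p,w)$ on $W$ such that $z\pm v$ and $p\pm w$ are bounded and
\begin{equation}\label{eq:frame}
\ip{w_j}{v_j}\ge\lambda\quad(a\le j\le b),\qquad\Big\|\max_{\pm,\pm}\bar\Gamma(z\pm v,p\pm w)\Big\|_{q,W}\le\gamma .
\end{equation}
The two signs are chosen independently. Given a frame and an input $\omega$, put
$$\ell_j(x,y):=L_j(z_{j-1}+x,z_j+y;\omega_j)-\ip{p_j}y+\ip{p_{j-1}}x .$$
The \emph{frozen value} of the frame is
\begin{equation}\label{eq:frozen}
\Phi(\omega):=\min\Big\{\sum_{j=a+1}^b\ell_j(x_{j-1},x_j+\tau_jv_j):\ \tau_j\in\R,\ x_j\perp w_j,\ x_a=x_b=0\Big\}.
\end{equation}
Thus the state is projected onto $w_j^\perp$ along $v_j$ after every step.

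Minimizing over each $\tau_j$ shows that $\Phi$ is the value of a chain of size $(d-1,H,\Lambda^c)$. Convexity and the second condition in \eqref{eq:chain} are preserved. The growth bounds are preserved because the projections have norm at most $1+\|v_j\|\|w_j\|/\lambda\le\Lambda^c$. There are no frames when $d=0$.

The following estimate is the central step. Its error is quadratic in $\gamma$, and this is where $q<2$, or equivalently $\beta<3/2$, is needed.

\begin{lemma}[Freezing]\label{lem:freeze}
For every frame on $W$ and every $\omega\in\C$,
$$L_W^\omega(z)-\Gamma_W^\omega(z,p)-c\frac{\gamma^2}\lambda\ \le\ \Phi(\omega)\ \le\ L_W^\omega(z)+c\frac{\gamma^2}\lambda .$$
\end{lemma}

\begin{proof}
Use $\ell_I$, $\ell_I^*$ and $\Gamma_I$ for the interval costs and gaps built from the $\ell_j$. Then $\Gamma_I(z',p')=\Gamma_I^\omega(z+z',p+p')$ and $\ell_W(0)=L_W^\omega(z)$. We must prove
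\begin{equation}\label{eq:goal}
-\ell_W^*(0)-c\gamma^2/\lambda\le\Phi\le\ell_W(0)+c\gamma^2/\lambda .
\end{equation}
Let $\gamma_I=\|\max_{\pm,\pm}\Gamma(\pm v,\pm w)\|_{q,I}$ and $q'=(q+2)/2$. By convexity, replacing $\pm v$ or $\pm w$ by $0$ does not increase the maximum. Superadditivity and H\"older's inequality give $\sum_{J\in\Pi}\gamma_J\le|\Pi|^{1-1/q}\gamma_I$ for every partition $\Pi$ of $I$.

\emph{Step 1: dual interpolants.} Let $I\subset W$ and $\bar w\in\{0,w,-w\}$. Let $\pi$ be a dual interpolant of $\bar w$ on $I$. For every partition $\Pi$ of $I$,
$$\sum_{J\in\Pi}\ell_J^*(\pi)=\ell_I^*(\bar w)\le\sum_{J\in\Pi}\ell_J^*(\bar w).$$
Since $\pi$ and $\bar w$ agree at the ends of $I$, it follows that
$$\sum_{J\in\Pi}\Gamma_J(\pm v,\pi)\le\sum_{J\in\Pi}\Gamma_J(\pm v,\bar w)\le|\Pi|^{1-1/q}\gamma_I .$$
Apply \eqref{eq:pair} to the primal paths $v,-v$ and the dual paths $\pi,-\bar w$, and use Lemma~\ref{lem:var}(i). This bounds the $q'$-variation of $\ip{\pi_j+\bar w_j}{v_j}$ on $I$ by $c\gamma_I$. The same bound holds for $\ip{\bar w_j}{v_j}$, by \eqref{eq:pair} applied to $v,-v$ and $\bar w,0$. Hence $\ip{\pi_j}{v_j}$ has $q'$-variation at most $c\gamma_I$ on $I$.

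\emph{Step 2: a bound for paths with jumps.} We claim that, for all $x_j\perp w_j$ $(a\le j\le b)$ and all real $\tau_j$,
\begin{equation}\label{eq:claim}
\sum_{j=a+1}^b\ell_j(x_{j-1},x_j+\tau_jv_j)\ge-\ell_W^*(0)-c\gamma^2/\lambda .
\end{equation}
For $I=[a',b']$, let $X_I$ be the part of this sum with $a'<j\le b'$, and put $\tau_I=\sum_{a'<j\le b'}\tau_j$. Let $\mathsf T=\|\tau\|_{q',W}$. Since $\ell_W(0)\ge-\ell_W^*(0)$, we may assume $X_W\le\ell_W(0)$.

Sum Fenchel's inequality along the path $\pi$ of Step 1. The end terms vanish because $x_j\perp\bar w_j$. By Step 1 and Young's inequality,
\begin{equation}\label{eq:test}
X_I+\ell_I^*(\bar w)\ \ge\ \sum_{a'<j\le b'}\tau_j\ip{\pi_j}{v_j}\ \ge\ \ip{\bar w_{a'}}{v_{a'}}\tau_I-c\,\mathsf T\gamma_I .
\end{equation}
Choose $\bar w=\pm w$ with the sign of $\tau_I$. Since $\ell_I^*(\pm w)\le\gamma_I-\ell_I(0)$, we obtain
$$\lambda|\tau_I|\le X_I-\ell_I(0)+(1+c\mathsf T)\gamma_I .$$
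Now sum over a partition $\Pi$ of $W$. We have $\sum_IX_I=X_W\le\ell_W(0)\le\sum_I\ell_I(0)$, so
$$\lambda\sum_{I\in\Pi}|\tau_I|\le(1+c\mathsf T)\gamma|\Pi|^{1-1/q}.$$
Lemma~\ref{lem:var}(i) gives $\lambda\mathsf T\lesssim(1+\mathsf T)\gamma$. As $\gamma/\lambda$ is small, $\mathsf T\lesssim\gamma/\lambda$. Taking $I=W$ and $\bar w=0$ in \eqref{eq:test} proves \eqref{eq:claim}, and with it the lower bound in \eqref{eq:goal}.

\emph{Step 3: duality.} Problem \eqref{eq:frozen} minimizes a finite coercive convex function of the arguments of the $\ell_j$ over a linear subspace. At a minimizer there are subgradients $(-\pi_{j-1}^+,\pi_j^-)$ of the $\ell_j$ that together annihilate this subspace. This means that
$$\pi_j^-\perp v_j\ \ (a<j\le b),\qquad\pi_j^+-\pi_j^-\in\R w_j\ \ (a<j<b),\qquad\sum_{j=a+1}^b\ell_j^*(\pi_{j-1}^+,\pi_j^-)=-\Phi .$$
Let $\pi_a^-$ be the projection of $\pi_a^+$ onto $v_a^\perp$ along $w_a$. The assumptions used in Steps 1 and 2 are invariant under reversing time and exchanging $(\ell,v)$ with $(\ell^*,w)$. The exchanged form of \eqref{eq:claim} gives $-\Phi\ge-\ell_W(0)-c\gamma^2/\lambda$, which is the upper bound.
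\end{proof}

For $\omega,\omega'\in\C$, introduce the mixed gap
$$G_I(z,p):=L_I^\omega(z)+L_I^{*\omega'}(p)-[p,z]_I .$$
For bounded paths it is within $s(I)$ of $\Gamma_I^\omega(z,p)$. In particular, $G_I\ge-s(I)$.

For each interval $W$, divide the bounded end values of $(z,p)$ into at most $\Lambda^c$ cubes on which every mixed gap $G_W$ oscillates by at most $1$. This is possible by (c). For each cube containing the end values of some frame, \emph{select} one such frame. There are at most $\Lambda^c$ selected frames, and they depend only on the chain and on $\C$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\omega,\omega'\in\C$ satisfy $|\Phi(\omega)-\Phi(\omega')|\le2\eta$ for every selected frame. Then
$$|V(\omega)-V(\omega')|\le\Big|\sum_i\big(\Theta_i(\omega)-\Theta_i(\omega')\big)\Big|+cS/A .$$
\end{lemma}

\begin{proof}
We construct a nearly optimal primal path for $\omega$ and a nearly optimal dual path for $\omega'$ that are the centers of frames away from the blocks.

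\emph{Step 1: transferring the witnesses.} Apply Lemma~\ref{lem:var}(ii) to
$$\mathsf w(I)=\sum_{\mu,\nu\in\F}\Big(\frac{100}\sigma\|\bar\Gamma(z^\mu,p^\nu)\|_{q,I}\Big)^q+\Big(\frac{100\,s(I)}\sigma\Big)^{1/\alpha},$$
and add the nodes $a_i,b_i$. By \eqref{eq:qvar}, the resulting partition $\Pi_1$ has $|\Pi_1|\lesssim K^4$. For $\mu\in\F$, let $\hat z^\mu$ be the $\omega$-interpolant of $z^\mu$ on each interval of $\Pi_1$, and let $\hat p^\mu$ be the corresponding dual $\omega'$-interpolant of $p^\mu$. By \eqref{eq:close},
\begin{equation}\label{eq:hat}
\LL^\omega(\hat z^\mu)\le V(\omega)+2S|\Pi_1|,\qquad\LL^{*\omega'}(\hat p^\mu)\le-V(\omega')+2S|\Pi_1| .
\end{equation}
These paths are bounded, by (b). Define $\hat\chi$ from them as $\chi$ was defined from the original paths. The two agree at the nodes of $\Pi_1$.

Let $j$ be interior to $I=[a,b]\in\Pi_1$, so that $\mathsf w(I)\le1$. The mixed gap of $(\hat z^\mu,\hat p^\nu)$ is additive over $[a,j]$ and $[j,b]$. Therefore
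$$\Gamma_{[a,j]}^\omega(\hat z^\mu,\hat p^\nu)\le\bar\Gamma_I(z^\mu,p^\nu)+3s(I)\le4\sigma/100 .$$
By \eqref{eq:pair}, $|\hat\chi_j-\chi_a|\le8\sigma/100$ and $|\chi_j-\chi_a|\le2\sigma/100$ for quadruples in $\F^4$. Lemma~\ref{lem:cover} now shows that every node other than a cut node has $\hat\chi_j(\boldsymbol\mu)\ge\sigma/2$ for some $\boldsymbol\mu\in\F^4$.

\emph{Step 2: moving to the interior.} Put $\varepsilon=1/(2A|\Pi_1|)$ and
$$z=(1-\varepsilon)z^\omega+\frac\varepsilon{|\F|}\sum_{\mu\in\F}\hat z^\mu,\qquad p=(1-\varepsilon)p^{\omega'}+\frac\varepsilon{|\F|}\sum_{\mu\in\F}\hat p^\mu .$$
For $\boldsymbol\mu\in\F^4$, put
$$v^{\boldsymbol\mu}=\frac\varepsilon{|\F|}(\hat z^{\mu_1}-\hat z^{\mu_2}),\qquad w^{\boldsymbol\mu}=\frac\varepsilon{|\F|}(\hat p^{\mu_3}-\hat p^{\mu_4}).$$
The paths $z$ and $z\pm v^{\boldsymbol\mu}$ are convex combinations with weight $1-\varepsilon$ on $z^\omega$. By \eqref{eq:hat}, they are within $S/A$ of optimality for $\omega$. Likewise, $p$ and $p\pm w^{\boldsymbol\mu}$ are within $S/A$ of dual optimality for $\omega'$. At every node other than a cut node, some $\boldsymbol\mu$ satisfies
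\begin{equation}\label{eq:big}
\ip{w_j^{\boldsymbol\mu}}{v_j^{\boldsymbol\mu}}\ge\frac{\varepsilon^2\sigma}{2|\F|^2}\ge cSK^{-13}\ge2\lambda .
\end{equation}

\emph{Step 3: a partition into frames, steps and blocks.} Apply Lemma~\ref{lem:var}(ii) to
$$\mathsf w(I)=\gamma^{-q}\sum_{\boldsymbol\mu\in\F^4}\Big\|\max_{\pm,\pm}\bar\Gamma(z\pm v^{\boldsymbol\mu},p\pm w^{\boldsymbol\mu})\Big\|_{q,I}^q .$$
Add the nodes $a_i,b_i$, and merge the intervals inside each block. By \eqref{eq:qvar}, the resulting partition $\Pi_2$ has $|\Pi_2|\lesssim K^4(S/\gamma)^q$. Hence, by \eqref{eq:par},
\begin{equation}\label{eq:count}
|\Pi_2|\,\gamma^2/\lambda\lesssim SK^{18}(\gamma/S)^{2-q}=S/K .
\end{equation}

Suppose that $W\in\Pi_2$ is neither a block nor a step. It has an interior node, and this is not a cut node. Choose $\boldsymbol\mu$ as in \eqref{eq:big} at that node. By \eqref{eq:pair}, $\ip{w^{\boldsymbol\mu}}{v^{\boldsymbol\mu}}$ oscillates by at most $\gamma$ on $W$. Thus $(z,v^{\boldsymbol\mu},p,w^{\boldsymbol\mu})$ is a frame on $W$.

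Let $(\tilde z,\tilde v,\tilde p,\tilde w)$ be the selected frame in the same cube. Lemma~\ref{lem:freeze}, applied to both inputs, gives
$$G_W(\tilde z,\tilde p)=L_W^\omega(\tilde z)-\big(L_W^{\omega'}(\tilde z)-\Gamma_W^{\omega'}(\tilde z,\tilde p)\big)\ge\Phi(\omega)-\Phi(\omega')-c\gamma^2/\lambda .$$
By the hypothesis and \eqref{eq:order}, $G_W(z,p)\ge-c\gamma^2/\lambda$. This bound also holds if $W$ is a step, since then $G_W\ge-s(W)\ge-\eta$.

For a block $I_i$, let $y$ attain $\Theta_i(\omega')$. The end values of $z$ belong to $Z_{a_i}$ and $Z_{b_i}$. Therefore
$$L_{I_i}^\omega(z)\ge\Theta_i(\omega)+[p^\circ,z]_{I_i},\qquad L_{I_i}^{*\omega'}(p)\ge[p-p^\circ,y]_{I_i}-\Theta_i(\omega').$$
At the ends of the block, $p$ is a convex combination of the $p^\mu$. Since both ends are cut nodes,
$$G_{I_i}(z,p)\ge\Theta_i(\omega)-\Theta_i(\omega')+[p-p^\circ,y-z]_{I_i}\ge\Theta_i(\omega)-\Theta_i(\omega')-42\sigma .$$

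\emph{Step 4: summation.} The boundary terms telescope to zero, so
$$\sum_{W\in\Pi_2}G_W(z,p)\le\LL^\omega(z)+\LL^{*\omega'}(p)\le V(\omega)-V(\omega')+2S/A .$$
Combine this with Step 3, \eqref{eq:count} and $A\sigma\le S/A$. This bounds $V(\omega')-V(\omega)$ as required. Exchanging $\omega$ and $\omega'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Take the first sample, and condition on an outcome for which the true input $\omega$ belongs to $\C$. All further samples are independent of it.

By $\E(d-1,\beta_1)$ and Lemma~\ref{lem:amp}, all selected frozen values can be estimated within $\eta$, with probability at least $0.95$, from $cQ\log^c\Lambda$ observations. This step is omitted if $d=0$.

For each cell $i$ and each $0\le k\le k_*:=\lceil\log_2A\rceil$, draw the sample of Lemma~\ref{lem:amp} on that cell with budget $2^kQ/A$. With probability at least $0.95$, all the resulting estimates $\hat\Theta_{i,k}$ satisfy
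$$|\hat\Theta_{i,k}-\Theta_i(\omega)|\le(H/A)^2(2^kQ/A)^{-\beta}=SA^{-\alpha}2^{-k\beta}.$$
Let $\zeta_{i,k}$ be independent Bernoulli variables of mean $2^{-k}$. Observe only the samples needed to evaluate
$$\hat\Theta=\sum_i\Big(\hat\Theta_{i,0}+\sum_{k=1}^{k_*}2^k\zeta_{i,k}\big(\hat\Theta_{i,k}-\hat\Theta_{i,k-1}\big)\Big).$$
The expected number of observations is at most $cQ\log^c\Lambda$.

Condition on accurate estimates $\hat\Theta_{i,k}$. Then the bias of $\hat\Theta$ is at most $2SA^{-\alpha}$, and its variance is at most
$$cA\,(SA^{-\alpha})^2\sum_{k\ge1}2^{k(1-2\beta)}\lesssim S^2A^{1-2\alpha}.$$
By Chebyshev's inequality, $|\hat\Theta-\sum_i\Theta_i(\omega)|\le cSA^{1/2-\alpha}$ with conditional probability at least $0.95$.

Choose any $\omega'\in\C$ whose selected frozen values and sum $\sum_i\Theta_i(\omega')$ agree with the estimates within these tolerances. Return $V(\omega')$, or return $0$ if there is no such input. With probability at least $0.75$, the true input is an eligible choice. Lemma~\ref{lem:comp} then gives
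$$|V(\omega')-V(\omega)|\lesssim SA^{1/2-\alpha}=H^2Q^{-\beta-\iota(\beta)},\qquad\iota(\beta):=\frac{(3/2-\beta)^2(2-q)}{400}.$$
Multiplying $Q$ by a constant removes the implied factor. The cells, the budgets and the numbers of repetitions can be fixed in advance, so the law of the observed set is independent of the chain and the input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Use induction on $d$, starting with $d=0$. For each $d$, start from $\E(d,1)$ and iterate Proposition~\ref{prop:step}. The exponents increase, and they cannot have a limit below $3/2$ because $\iota$ is positive and continuous there.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Step 1: a convex functional for $(D)$.} Fix a control $u$ and write $x=x_u$. For a nonempty closed set $Y\subset\bar B_R$, define
$$\phi_Y(z)=M_0\,d(z,Y)+\tfrac\kappa2\|z\|^2 .$$
The map $\mathcal A_t(y)=\kappa y-f(y,u(t))$ is monotone. Its Fitzpatrick function
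$$\varphi_t(z,\zeta)=\sup_y\{\ip\zeta y+\ip{\mathcal A_t(y)}{z-y}\}$$
is convex and is at least $\ip z\zeta$, with equality if $\zeta=\mathcal A_t(z)$. Using ordinary Fenchel conjugates, put
$$\mathcal R_{t,Y}(z,\zeta)=\phi_Y^{**}(z)+\inf_{\zeta'}\{\phi_Y^*(\zeta-\zeta')+\varphi_t(z,\zeta')\}.$$
This function is convex and is at least $\ip z\zeta$. Conjugation does not increase uniform distances, so
\begin{equation}\label{eq:Rlip}
|\mathcal R_{t,Y}-\mathcal R_{t,Y'}|\le2M_0\,d_{\mathrm H}(Y,Y').
\end{equation}

We have $\frac\kappa2\|z\|^2\le\phi_Y(z)\le\kappa\|z\|^2+c$. Since $f$ is bounded, we also have
$$\frac{\|\zeta+\kappa z\|^2}{8\kappa}-c(1+\|z\|)\le\varphi_t(z,\zeta)\le c(1+\|z\|^2+\|\zeta\|^2).$$
Consequently
\begin{equation}\label{eq:Rgrow}
c^{-1}(\|z\|^2+\|\zeta\|^2)-c\le\mathcal R_{t,Y}(z,\zeta)\le c(1+\|z\|^2+\|\zeta\|^2).
\end{equation}

Let $\xi=f(x,u)-\dot x$. By \eqref{eq:react} and \eqref{eq:prox}, $\xi+\kappa x$ is a global subgradient of $\phi_{C(t)}$ at $x(t)$ for a.e.\ $t$. Set
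$$\zeta_x:=2\kappa x-\dot x=(\xi+\kappa x)+\mathcal A_t(x).$$
Then $\mathcal R_{t,C(t)}(x,\zeta_x)=\ip x{\zeta_x}$. Apply convexity and the lower bound by the inner product on the segment from $(x,\zeta_x)$ to $(z,\zeta)$, and let the point of the segment tend to $(x,\zeta_x)$. This yields
\begin{equation}\label{eq:Rlow}
\mathcal R_{t,C(t)}(z,\zeta)-\ip z\zeta\ge-\ip{z-x}{\zeta-\zeta_x}.
\end{equation}

For $\tau\in(0,T]$ and $z\in W^{1,2}([0,\tau];\R^n)$ with $z(0)=x_0$, define
$$\mathcal J_\tau(z)=\int_0^\tau e^{-4\kappa t}\mathcal R_{t,C(t)}(z,2\kappa z-\dot z)\,dt+\tfrac12e^{-4\kappa\tau}\|z(\tau)\|^2-\tfrac12\|x_0\|^2 .$$
Since $e^{-4\kappa t}\ip z{2\kappa z-\dot z}=-\frac d{dt}\big(\frac12e^{-4\kappa t}\|z\|^2\big)$, inequality \eqref{eq:Rlow} gives
$$\mathcal J_\tau(x)=0,\qquad\mathcal J_\tau(z)\ge\tfrac12e^{-4\kappa\tau}\|z(\tau)-x(\tau)\|^2 .$$
Thus, for every coordinate vector $e_i$ and $0<\varepsilon\le1$,
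\begin{equation}\label{eq:tilt}
\Big|\inf_z\big\{\mathcal J_\tau(z)+\varepsilon\ip{e_i}{z(\tau)}\big\}-\varepsilon\ip{e_i}{x(\tau)}\Big|\lesssim\varepsilon^2 .
\end{equation}

\emph{Step 2: reduction to a chain.} We may assume that $\delta\le1/2$ and $M_C>0$. We may also assume that $Q$ is large, since trajectories are bounded. Put $H=Q^2$, $h=T/H$ and $t_j=jh$. Let $X$ be the space of nonempty closed subsets of $\bar B_R$, with the metric $d_{\mathrm H}/(M_Ch)$. Then $\omega_j=C(t_j)$ is an input.

Take $\tau=t_k$, and replace $C(t)$ by $C(t_j)$ on $[t_{j-1},t_j]$ in $\mathcal J_\tau$. By \eqref{eq:Rlip}, this changes the infimum in \eqref{eq:tilt} by at most $ch$.

Minimize the integral over each subinterval with prescribed end values. Fix the initial value at $x_0$, absorb the terminal terms by minimizing over $z(t_k)$ in the last stage, and use zero spaces and costs after that stage. Divide all the stage costs by $2M_0M_Ch^2$. By \eqref{eq:Rlip} and \eqref{eq:Rgrow}, the result is a chain of size $(n,H,\Lambda)$ with $\Lambda\le cH^3$. Its input is the same for all $u$, $k$ and $i$.

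\emph{Step 3: sampling.} Choose a subset of $\U^N$ that is $Q^{-1}$-dense in the uniform norm and has at most $(cQ)^{mN}$ elements. Put
$$\beta=3/2-\delta,\qquad Q_0=Q^{1-\delta/2},\qquad\varepsilon=Q_0^{-\beta/2}.$$
Apply Theorem~\ref{th:chain} and Lemma~\ref{lem:amp}, with budget $Q_0$ and failure probability $1/Q$, to the chains for all controls in this subset, all $k$ and all $i$. The number of observations is at most $cNQ_0\log^cQ$, which is at most $NQ$ for large $Q$.

After undoing the scaling, all the infima in \eqref{eq:tilt} are known within
$$c\big(h^2H^2Q_0^{-\beta}+h\big)\lesssim\varepsilon^2 .$$
Dividing by $\varepsilon$ gives every coordinate of $x_u(t_k)$ within $c\varepsilon\le cQ^{-3/4+\delta}$. Interpolate in time, and assign to each $u\in\U^N$ the estimate for a nearest control in the subset. The bound \eqref{eq:react} and Lemma~\ref{lem:stab} give the asserted uniform estimate.

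Finally, minimize $g(\hat x_u(T))$ over the finite subset. By (H3), this gives the asserted approximations of the optimal value and of an optimal control. \qed

\section{Conclusions}\label{sec:concl}

For bounded prox-regular sets that are Lipschitz in time, in any fixed dimension $n\ge2$, the square-root rate is optimal among deterministic methods. Random observations raise the exponent to exactly $3/4$ for trajectories and for the value of $(P^N)$ with $N$ fixed. They give no gain in order for finding a nearly optimal measurable control.

Three questions remain. First, our reconstruction is not an efficient algorithm, and we do not know whether the same exponent can be reached with comparable arithmetic work. Second, for the value of $(P)$ over measurable controls, our results only place the randomized exponent in $[1/2,3/4]$. Third, Remark~\ref{rem:r} uses a growing number of constraints, so a larger exponent may be possible for a fixed number of constraints that are smooth in the state.

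\begin{thebibliography}{99}

\bibitem{Bakh} Bakhvalov, N.S.: On the approximate calculation of multiple integrals. Vestnik Moskov. Univ. 4, 3--18 (1959). English translation: J. Complexity 31, 502--516 (2015)

\bibitem{BV} Bernicot, F., Venel, J.: Convergence order of a numerical scheme for sweeping process. SIAM J. Control Optim. 51, 3075--3092 (2013)

\bibitem{BE} Brezis, H., Ekeland, I.: Un principe variationnel associ\'e \`a certaines \'equations paraboliques. C. R. Acad. Sci. Paris S\'er. A 282, 971--974 and 1197--1198 (1976)

\bibitem{dPFS} de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.V.: Optimal control with sweeping processes: numerical method. J. Optim. Theory Appl. 185, 845--858 (2020)

\bibitem{ET} Edmond, J.F., Thibault, L.: Relaxation of an optimal control problem involving a perturbed sweeping process. Math. Program. 104, 347--373 (2005)

\bibitem{Fitz} Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59--65 (1988)

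\bibitem{GV} Garrido, J.G., Vilches, E.: Integral formulation and the Br\'ezis--Ekeland--Nayroles-type principle for prox-regular sweeping processes. arXiv:2603.05376 (2026)

\bibitem{Giles} Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. 56, 607--617 (2008)

\bibitem{HM} Heinrich, S., Milla, B.: The randomized complexity of initial value problems. J. Complexity 24, 77--88 (2008)

\bibitem{Kac} Kacewicz, B.: Almost optimal solution of initial-value problems by randomized and quantum algorithms. J. Complexity 22, 676--690 (2006)

\bibitem{Moreau} Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. 26, 347--374 (1977)

\bibitem{Nay} Nayroles, B.: Deux th\'eor\`emes de minimum pour certains syst\`emes dissipatifs. C. R. Acad. Sci. Paris S\'er. A 282, 1035--1038 (1976)

\bibitem{Nour} Nour, C.: Optimal control of sweeping processes with nonsmooth moving sets: a numerical algorithm. arXiv:2606.04639 (2026)

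\bibitem{NZ1} Nour, C., Zeidan, V.: Numerical solution for a controlled nonconvex sweeping process. IEEE Control Syst. Lett. 6, 1190--1195 (2022)

\bibitem{NZ2} Nour, C., Zeidan, V.: Numerical method for a controlled sweeping process with nonsmooth sweeping set. J. Optim. Theory Appl. 203, 1385--1412 (2024)

\bibitem{RG} Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 1026--1043 (2015)

\bibitem{TWW} Traub, J.F., Wasilkowski, G.W., Wo\'zniakowski, H.: Information-Based Complexity. Academic Press, New York (1988)

\bibitem{Young} Young, L.C.: An inequality of the H\"older type, connected with Stieltjes integration. Acta Math. 67, 251--282 (1936)

\end{thebibliography}
\end{document}
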